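\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\toP}{\stackrel{\mathrm{P}}{\longrightarrow}}
\newcommand{\toS}{\stackrel{\mathcal{L}-s}{\longrightarrow}}

\begin{document}

\title{A bipower variation for small noise of unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bipower variation removes jumps without a threshold or a bandwidth, but it is inconsistent when microstructure noise has the same order as the returns. We ask whether the sum of some other fixed function of a few consecutive returns removes both. We show that this is impossible with two returns, and we give an explicit formula with three returns that works for every noise distribution with a finite fourth moment and for jumps of any activity. With five returns we obtain a feasible central limit theorem at rate $\sqrt n$ under stochastic volatility and jumps of finite variation, and a test for co-jumps with a standard normal limit. With longer fixed windows the asymptotic variance comes arbitrarily close to the Cram\'er--Rao bound of the Gaussian model without jumps. The integrated $p$th power of volatility can be estimated by a statistic of this kind if and only if $p$ is an even integer.
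\end{abstract}

\section{Introduction}

An estimator of the integrated volatility $\IV=\int_0^1\sigma_s^2ds$ of a log-price $X$ has to cope with two features of high-frequency data, jumps and market microstructure noise. In the \emph{small noise} framework the observations are
\begin{align}\label{model}
Y_{i/n}=X_{i/n}+\epsilon_nv_i,\quad i=0,\dots,n,\qquad n\epsilon_n^2\to\zeta\in[0,\infty),
\end{align}
with i.i.d.\ $v_i$; see \cite{GJ} and \cite{K}. When $\zeta>0$, the noise and the Brownian part of a return have the same order.

Each feature has a classical remedy, which consists in summing a fixed function of two consecutive returns $x,y$. The function $\frac\pi2|x||y|$ gives the bipower variation (BPV) of \cite{BS} and removes jumps. The function $x^2+2xy$ gives the estimator of \cite{Z} and removes noise, whatever its distribution. \cite{K} studies BPV for continuous $X$ and Gaussian noise with $n\epsilon_n^2\asymp n^{-2q}$, and obtains consistency for $q>0$ and a central limit theorem for $q>1/2$. In the critical case $q=0$ he turns to a different estimator, which combines a spectral cut-off with the threshold of \cite{M}. This raises a question. \emph{Is there one fixed function of a few consecutive returns whose sum removes both the jumps and critical small noise of unknown distribution?}

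There is reason to doubt it. Quadratic forms depend on the noise only through its variance, but they cannot tell jumps from volatility. Absolute values can, but their expectations depend on the whole law of the noise.

The first purpose of this paper is to show that such a function exists, and that exactly three returns are needed. For returns $x,y,z$, set $\rho=1+\sqrt2$ and
\begin{align}
&A=\frac{x+z}{\sqrt2}+\rho y,\qquad B=\rho\,\frac{x+z}{\sqrt2}+y,\qquad D=x-z,\nonumber\\
&f_3(x,y,z)=\frac{x^2+z^2}{2}+y(x+z)+\frac{|A||D|-|B||D|}{2}.\label{f3}
\end{align}
Then $\sum_if_3(\Delta_i^nY,\Delta_{i+1}^nY,\Delta_{i+2}^nY)$ converges to $\IV$. The quadratic part is Zhou's estimator. The two bipowers have the same mean under every noise law, and their difference cancels the squared jumps.

The second purpose is to carry out inference with such statistics. A function of five returns satisfies a feasible central limit theorem in the presence of jumps of finite variation, leverage and skewed noise. The resulting confidence interval is valid for any sequence $\epsilon_n$. Longer fixed windows approach the variance of the maximum likelihood estimator of the Gaussian model without jumps. A bivariate version gives a test for co-jumps.

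The closest earlier statistics with a fixed window are the staggered BPV of \cite{HT} and \cite{ABD}, and the nearest neighbour estimators of \cite{ADS}. They are normalized by Gaussian moments. As far as we know, all earlier estimators that are consistent under both jumps and noise of unknown law use a growing window or a shrinking threshold. Examples are \cite{PV}, \cite{COP} and, with vanishing noise allowed, \cite{LL}. \cite{DX} obtain inference on quadratic variation that is uniform in the size of the noise, and \cite{BFH} study the choice of thresholds in the absence of noise. Several of these papers allow more general noise dynamics than we do. Our contribution is to show that under small noise both devices can be dispensed with. For co-jumps, \cite{JT} treat data without noise, \cite{BW} use spectral statistics and a bootstrap under noise of constant size, and \cite{K} tests the null hypothesis of co-jumps under Gaussian small noise. Our limit theorems follow the scheme of \cite{JP}. The new ingredients are the constructions based on Lemmas \ref{L1} and \ref{L2}.

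Section 2 describes the setting. Section 3 treats the estimation of volatility, and Section 4 treats co-jumps. In Section 5 we estimate the asymptotic conditional variances, and Section 6 concludes. All proofs are in Appendix A.

\section{Setting}

On a filtered space $(\Omega^{(0)},\mathcal F^{(0)},(\mathcal F^{(0)}_t),P^{(0)})$, let $X$ be a $d$-dimensional It\^o semimartingale
\begin{align}\label{ito}
X_t=X_0+\int_0^tb_sds+\int_0^t\sigma_sdW_s+(\delta1_{\{|\delta|\le1\}})\star(\mu-\nu)_t+(\delta1_{\{|\delta|>1\}})\star\mu_t .
\end{align}
Here $W$ is a $d'$-dimensional Brownian motion and $\mu$ is a Poisson random measure with compensator $\nu=dt\otimes\lambda(dz)$. We write $c=\sigma\sigma^\top$, $t_i=i/n$, $\Delta_i^nY=Y_{t_i}-Y_{t_{i-1}}$ and $\Delta v_i=v_i-v_{i-1}$. We observe $Y_{t_i}=X_{t_i}+\epsilon_nv_i$, where $\epsilon_n$ is a deterministic nonnegative diagonal matrix.

\begin{assumption}
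The process $b$ is locally bounded and $\sigma$ is c\`adl\`ag. There are stopping times $\tau_m\uparrow\infty$ and deterministic functions $\Gamma_m$ with $\int\Gamma_m^2d\lambda<\infty$ such that $|\delta(t,z)|\wedge1\le\Gamma_m(z)$ for $t\le\tau_m$.
\end{assumption}

\begin{assumption}
$\sqrt n\,\epsilon_n\to\Lambda=\mathrm{diag}(\sqrt{\zeta_1},\dots,\sqrt{\zeta_d})$ with $\zeta_m\in[0,\infty)$. When $d=1$ we write $\zeta=\zeta_1$.
\end{assumption}

\begin{assumption}
The vectors $v_i$ are i.i.d.\ and independent of $\mathcal F^{(0)}$. Their components have mean $0$, variance $1$ and a finite fourth moment.
\end{assumption}

The noise may be discrete, skewed and dependent across components. For central limit theorems we add the following conditions.

\begin{assumption}
(a) $\int\Gamma_md\lambda<\infty$, so that $X_t=X_0+\int_0^tb'_sds+\int_0^t\sigma_sdW_s+\sum_{s\le t}\Delta X_s$, and $b'$ is c\`adl\`ag. (b) The process $\sigma$ is itself of the form \eqref{ito} and satisfies Assumption 1. (c) The smallest eigenvalue of $c_t$ is a.s.\ bounded away from $0$ on $[0,1]$.
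\end{assumption}

Let $f:(\R^d)^k\to\R$ be a Borel function of polynomial growth that does not depend on $n$. Its \emph{local variation} is
\[
V_n(f)=\frac1n\sum_{i=1}^{n-k+1}f(\sqrt n\,x_i^n),\qquad x_i^n=(\Delta_i^nY,\dots,\Delta_{i+k-1}^nY).
\]
If $f$ is homogeneous of degree two, then $V_n(f)=\sum_if(x_i^n)$. Away from jumps, the rescaled returns behave like the \emph{tangent model}
\[
Z_i=\sigma\xi_i+\Lambda\Delta v_i,\qquad i\in\mathbb Z,
\]
where $\sigma$ is a constant matrix, $c=\sigma\sigma^\top$, and the $\xi_i$ are i.i.d.\ standard normal and independent of the noise. With $F_i=f(Z_i,\dots,Z_{i+k-1})$ square integrable, we put
\[
\Sigma_f(c)=\sum_{|l|\le k}\Cov(F_0,F_l).
\]
This long-run variance also depends on $\Lambda$ and on the law of the noise. We write $\toS$ for $\mathcal F^{(0)}$-stable convergence in law.

\section{Bipower Variation under Small Noise}

\subsection{The Shortest Window}

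Let $d=1$. If the noise is known to be Gaussian, staggering already gives a solution with three returns, since $\frac\pi2|x||z|+2xy$ has mean $c$ in the tangent model. This fails for other laws. For the bid--ask bounce $v_i=\pm1$, the mean tends to $(\pi/2-2)\zeta$ as $c\to0$. The function $f_3$ relies instead on the following identity.

\begin{lemma}\label{L1}
Evaluate $A,B,D$ at $(Z_1,Z_2,Z_3)$. For all $c,\zeta\ge0$ and every noise law, $(A,D)$ and $(B,-D)$ have the same distribution. In particular, $Ef_3(Z_1,Z_2,Z_3)=c$.
\end{lemma}

The Brownian part is invariant under orthogonal maps of the three returns. The noise is invariant under permutations of the four observations. The number $\rho$ is chosen so that one symmetry of each kind sends $(A,D)$ to $(B,-D)$. A jump does not respect this identity, and in fact $f_3$ vanishes on the three coordinate axes.

\begin{theorem}\label{T1}
\begin{itemize}
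\item[(i)] Let $k=2$, and let the noise be Gaussian with $n\epsilon_n^2=\zeta$. Suppose that $V_n(f)\toP c$ when $X=\sqrt c\,W$, for all $(c,\zeta)$ in a nonempty open subset of $(0,\infty)^2$. Let $J$ be a symmetric compound Poisson process with jumps $\pm1$. Then, for $X=\sqrt c\,W+J$ and any $c,\zeta>0$, $V_n(f)$ does not converge in probability to $c$.
\item[(ii)] Under Assumptions 1, 2 and 3, $V_n(f_3)\toP\IV$. If Assumption 4 also holds, then $V_n(f_3)-\IV=O_P(n^{-1/2})$.
\end{itemize}
\end{theorem}

Without noise, multipower variations estimate $\int_0^1|\sigma_s|^pds$ for every $p>0$. Under small noise only some powers remain.

\begin{proposition}\label{P1}
Let $p>0$. There is a local variation that converges in probability to $\int_0^1|\sigma_s|^pds$ in every model satisfying Assumptions 1, 2 and 3 if and only if $p$ is an even integer. For $p=2r$ one can take $f(x_1,\dots,x_{4r-1})=\prod_{a=0}^{r-1}f_3(x_{4a+1},x_{4a+2},x_{4a+3})$.
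\end{proposition}

\subsection{Asymptotic Properties of Local Variations}

Let $d$ be arbitrary. For $a\in\R^d$, let $e_j(a)\in(\R^d)^k$ have $a$ in position $j$ and zeros elsewhere. We use three properties of $f$.
\begin{itemize}
\item $f$ is \emph{admissible} if $f(tx)=t^2f(x)$ for all $t\in\R$, $f$ is Lipschitz on the unit ball, and there is a linear function $m_f$ such that $Ef(Z_1,\dots,Z_k)=m_f(c)$ for all $\sigma$, all $\Lambda$ and every noise law.
\item $f$ is \emph{balanced}, for a given noise law, if $x\mapsto Ef(x+(\Lambda\Delta v_j)_{1\le j\le k})$ is even for every $\Lambda$.
\item $f$ is \emph{flat} on a closed cone $\C\subset\R^d$ if $|f(x)|\le K\dist(x,\{e_j(a):a\in\C,\ j\le k\})^2$ for some constant $K$.
\end{itemize}
An admissible function is balanced if the noise is symmetric. It is balanced for every noise law if it is a sum of even functions, each of which depends only on differences $Y_{t_a}-Y_{t_b}$ whose endpoints are all distinct. Indeed, the noise terms in such differences are independent and symmetric.

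\begin{theorem}\label{T2}
Suppose that Assumptions 1, 2 and 3 hold and that $f$ is admissible.
\begin{itemize}
\item[(i)] With $\Phi_f(a)=\sum_{j=1}^kf(e_j(a))$, we have
\[
V_n(f)\toP\int_0^1m_f(c_s)ds+\sum_{s\le1}\Phi_f(\Delta X_s).
\]
\item[(ii)] Suppose also that Assumption 4 holds and that $f$ is balanced and flat on $\C$. Then, in restriction to $\Omega_\C=\{\Delta X_s\in\C\text{ for all }s\le1\}$,
\[
\sqrt n\Big(V_n(f)-\int_0^1m_f(c_s)ds\Big)\toS U_f,
\]
where $U_f$ is $\mathcal F^{(0)}$-conditionally Gaussian with mean $0$ and variance $\int_0^1\Sigma_f(c_s)ds$.
\end{itemize}
\end{theorem}

With $\C=\{0\}$ this gives a central limit theorem for $f_3$ when $X$ is continuous and the noise is symmetric. However, $f_3$ vanishes only to first order on the axes. For BPV the same feature makes the jumps appear in the limit law \citep{V}. We therefore construct a function that is flat on $\R$ and is balanced for every noise law.

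For five returns, define the nested returns
\[
R_1=x_3,\qquad R_2=x_2+x_3+x_4,\qquad R_3=x_1+\dots+x_5 .
\]
Let $\chi_\eta(t)=\min\{1,(2-|t|/\eta)_+\}$. Fix $\eta\in(0,1/4]$, put $u(t)=\chi_\eta(t-1)+\chi_\eta(t+2)$, and define two odd functions
\[
s_2(t)=(1-2t)u(t)-(1+2t)u(-t),\qquad s_3(t)=u(t)-u(-t).
\]
For $d=1$ we set
\begin{align}\label{f5}
f_{5,\eta}=R_1R_2-\frac16\left[R_2^2\,s_2\Big(\frac{R_3-3R_1}{R_2}\Big)+R_3^2\,s_3\Big(\frac{R_2-3R_1}{R_3}\Big)\right].
\end{align}
Here and below, a term with a vanishing denominator is $0$.

\begin{lemma}\label{L2}
(i) In the tangent model, for any $d$ and every noise law, $R_2$ and $R_3-3R_1$ are independent and symmetric, and so are $R_3$ and $R_2-3R_1$. (ii) The function $f_{5,\eta}$ is admissible with $m_f(c)=c$, balanced for every noise law, and flat on $\R$.
\end{lemma}

Hence $\sqrt n(V_n(f_{5,\eta})-\IV)\toS U_{f_{5,\eta}}$ on the whole sample space under Assumptions 1--4. The number $\eta$ is dimensionless and does not vary with $n$. It affects only the variance, and one may take $\eta=1/4$.

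\subsection{Efficiency}

Consider the model $X=\sqrt c\,W$ with Gaussian noise, $n\epsilon_n^2=\zeta$, and $c,\zeta>0$ both unknown. The asymptotic Cram\'er--Rao bound for $c$, which the maximum likelihood estimator attains, is
\[
\Sigma^*(c)=2c^2+4\sqrt{c^3(c+4\zeta)};
\]
see \cite{AMZ}. An admissible $f$ with $m_f(c)=c$ yields an unbiased estimator in this model, so $\Sigma_f\ge\Sigma^*$ for Gaussian noise. The next theorem shows that robustness to jumps and to the noise law costs arbitrarily little.

\begin{theorem}\label{T3}
Let $d=1$. There is a sequence of admissible functions $f^{(L)}$ with $m_{f^{(L)}}(c)=c$, each balanced for every noise law and flat on $\R$, with the following property. For every $\zeta\ge0$ and every noise law satisfying Assumption 3,
\[
\Sigma_{f^{(L)}}(c)\to\Sigma^*(c)\quad\text{as }L\to\infty,\text{ locally uniformly in }c>0 .
\]
\end{theorem}

The sequence does not depend on $c$, $\zeta$ or the noise law. It mimics a flat-top realized kernel \citep{BHLS} whose weights are computed from another part of the same window.

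\section{Co-jump test under small noise}

Let $d=2$, and let $\Omega^{(j)}$ be the event that $\Delta X^{(1)}_s\Delta X^{(2)}_s\neq0$ for some $s\le1$. Our null hypothesis is its complement, which is $\Omega_\C$ for $\C=\{a\in\R^2:a^{(1)}a^{(2)}=0\}$. This is the opposite choice to that of \cite{K}. Under the null of disjoint jumps, the statistic of \cite{JT} has a non-Gaussian limit that involves the idiosyncratic jumps. A function that is flat on $\C$ removes them.

The nested returns are now vectors. With $[t]=\max\{-1,\min\{1,t\}\}$, define
\[
g=\min\big\{|R_2^{(1)}|,|R_2^{(2)}|\big\}^2\left[\frac{\langle R_2,R_3-3R_1\rangle}{|R_2|^2}\right].
\]

\begin{proposition}\label{P2}
Under Assumptions 1, 2 and 3,
\[
V_n(g)\toP\sum_{s\le1}\min\big\{|\Delta X_s^{(1)}|,|\Delta X_s^{(2)}|\big\}^2 .
\]
If Assumption 4 also holds, then $\sqrt n\,V_n(g)\toS U_g$ in restriction to the complement of $\Omega^{(j)}$.
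\end{proposition}

\section{Consistent estimation of the asymptotic conditional variances}

The variance of $U_f$ depends on the noise law, but it can be estimated from the summands of $V_n(f)$. With $f_i^n=f(x_i^n)$, let
\[
\widehat\Sigma_n(f)=n\sum_{i=1}^{n-2k}f_i^n\Big(f_i^n+2\sum_{l=1}^kf_{i+l}^n-(2k+1)f_{i+k+1}^n\Big).
\]

\begin{proposition}\label{P3}
(i) Under the conditions of Theorem \ref{T2}(ii), $\widehat\Sigma_n(f)\toP\int_0^1\Sigma_f(c_s)ds$ on $\Omega_\C$. (ii) We have $\Sigma_{f_{5,\eta}}(c)>0$ if $c+\zeta>0$, and $\Sigma_g(c)>0$ if $c$ is invertible.
\end{proposition}

The first of the two resulting procedures does not need Assumption 2.

\begin{corollary}\label{C1}
Let $d=1$ and suppose that Assumptions 1, 3 and 4 hold. For every deterministic sequence $\epsilon_n\ge0$,
\[
\frac{\sqrt n\,(V_n(f_{5,\eta})-\IV)}{|\widehat\Sigma_n(f_{5,\eta})|^{1/2}}\stackrel{\mathcal L}{\longrightarrow}\mathrm N(0,1),
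\]
and $V_n(f_{5,\eta})-\IV=O_P(n^{-1/2}+\sqrt n\,\epsilon_n^2)$.
\end{corollary}

Under the alternative of co-jumps, $\widehat\Sigma_n(g)$ can diverge. We therefore cap it, a device used by \cite{JT}. Let $\mathrm{RV}=\sum_i|\Delta_i^nY|^2$, and let $q_{1-\alpha}$ be the standard normal $(1-\alpha)$-quantile.

\begin{corollary}\label{C2}
Let $d=2$ and suppose that Assumptions 1--4 hold. Reject the absence of co-jumps when
\[
\sqrt n\,V_n(g)>q_{1-\alpha}\min\big\{|\widehat\Sigma_n(g)|^{1/2},\,n^{1/4}\,\mathrm{RV}\big\}.
\]
The rejection probability tends to $\alpha$ conditionally on the complement of $\Omega^{(j)}$, and to $1$ conditionally on $\Omega^{(j)}$, whenever these events have positive probability.
\end{corollary}

\section{Concluding Remarks}

Under small noise of unknown law, a fixed function of three returns separates volatility from both noise and jumps, and no function of two returns does. The identities behind this result use equidistant sampling and i.i.d.\ noise. The restriction to finite variation in the central limit theorem is natural, because beyond it the rate $\sqrt n$ is not uniformly attainable even without noise \citep{JR}.

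We do not know whether five returns is the shortest window for Corollary \ref{C1}. We also do not claim that $\Sigma^*$ is optimal for non-Gaussian noise. All our limit results are asymptotic, the windows in Theorem \ref{T3} are long, and finite sample performance remains to be studied.

\appendix
\section{Proofs}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Lemma \ref{L1}]
The Brownian part and the noise are independent, so it suffices to treat them separately. For the Brownian part, $(x+z)/\sqrt2$, $y$ and $D/\sqrt2$ are i.i.d.\ $\mathrm N(0,c)$. Exchanging the first two and changing the sign of the third sends $(A,D)$ to $(B,-D)$.

For the noise, put $p=v_3-v_0$ and $r=v_2-v_1$. Since $\sqrt2\rho=\rho+1$ and $\rho-\sqrt2=1$, the noise parts of $\sqrt2A$, $\sqrt2B$ and $D$ are $\sqrt\zeta$ times
\[
p+\rho r,\qquad \rho p-r,\qquad v_1+v_2-v_0-v_3 .
\]
Replacing $(v_0,v_1,v_2,v_3)$ by $(v_2,v_0,v_3,v_1)$ sends $(p,r)$ to $(-r,p)$ and changes the sign of the last expression. So it also sends $(A,D)$ to $(B,-D)$. Finally, $EZ_1^2=c+2\zeta$ and $EZ_1Z_2=-\zeta$, which gives $Ef_3=c$.
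\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
(i) The noise parts of $R_1,R_2,R_3$ are $\Lambda(v_3-v_2)$, $\Lambda(v_4-v_1)$ and $\Lambda(v_5-v_0)$. They are independent and symmetric. The Brownian parts of $R_a$ and $R_b$ have covariance $(2\min\{a,b\}-1)c$. Thus in each of the two pairs the Brownian parts have covariance $3c-3c=0$, and the noise parts involve different $v_i$.

(ii) If $s$ is Lipschitz with compact support, then $(a,b)\mapsto a^2s(b/a)$ is homogeneous of degree two and locally Lipschitz. The two terms in brackets in \eqref{f5} have mean $0$ by (i), because $s_2$ and $s_3$ are odd. Since $ER_1R_2=c$, the function is admissible. It is balanced because it depends only on $R_1,R_2,R_3$.

At $e_2(1)$ and $e_4(1)$ both ratios in \eqref{f5} equal $1$, and at $e_3(1)$ both equal $-2$. Near these two values $s_2(t)=1-2t$ and $s_3(t)=1$. Hence, in a conic neighbourhood of these three axes,
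\[
f_{5,\eta}=R_1R_2-\tfrac16\big[R_2^2-2R_2(R_3-3R_1)+R_3^2\big]=-\tfrac16(x_1+x_5)^2 .
\]
In a conic neighbourhood of the first and fifth axes the bracket vanishes, and $f_{5,\eta}=x_3(x_2+x_3+x_4)$. Outside these neighbourhoods the distance to the axes is comparable with $|x|$. This proves flatness.
\end{proof}

We now prepare the limit theorems. Constants are denoted by $K$, and $\|\cdot\|_p$ is the $L^p$ norm. By localization \citep[Section 4.4.1]{JP}, we may assume that $b$, $\sigma$ and $X$ are bounded and that $|\delta(t,z)|\le\Gamma(z)$, with $\Gamma$ bounded and $\int\Gamma^2d\lambda<\infty$. Under Assumption 4 we may also assume that $\int\Gamma d\lambda<\infty$ and that the coefficients of $\sigma$ satisfy the bounds of the preceding sentence. An admissible $f$ satisfies
\begin{align}\label{lip}
|f(x)-f(y)|\le K|x-y|(|x|+|y|).
\end{align}
Define
\[
\beta_i=(\sigma_{t_{i-1}}\Delta_{i+l}^nW+\epsilon_n\Delta v_{i+l})_{0\le l<k},\qquad
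\Theta_i=\sum_{0\le l<k}(\sqrt n|\Delta_{i+l}^nW|+|\Delta v_{i+l}|),
\]
and let $\G_i$ be generated by $\mathcal F^{(0)}_{t_{i-1}}$ and $(v_j)_{j\le i-2}$. With $a_n=n^{-1/2}+|\epsilon_n|$ we have $|\beta_i|\le Ka_n\Theta_i$. The law of $\Theta_i$ does not depend on $i$ or $n$ and has a fourth moment. The variable $\Theta_i$ is independent of $\G_i$. It is also independent of $\mu$, since a Brownian motion and a Poisson measure on the same filtration are independent. Admissibility gives
\begin{align}\label{mean}
E[f(\beta_i)\mid\G_i]=m_f(c_{t_{i-1}})/n .
\end{align}
If $\psi_i$ is $\G_{i+k+1}$-measurable and $E[\psi_i\mid\G_i]=0$, then
\begin{align}\label{orth}
E\Big(\sum_i\psi_i\Big)^2\le(2k+1)\sum_iE\psi_i^2 .
\end{align}

Let $\mathcal B$ be a set with $\int_{\mathcal B}\Gamma d\lambda<\infty$. Let $J_i$ be the vector of the $k$ increments of $(\delta1_{\mathcal B})\star\mu$ in the $i$th window, and put $r_i=x_i^n-\beta_i-J_i$. Let $(s_a,z_a)$ be the atoms of $\mu$ in $(t_{i-1},t_{i+k-1}]\times\mathcal B$, and set
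\[
T_i=\sum_a\Gamma(z_a),\qquad \Pi_i=\sum_{a\ne a'}\Gamma(z_a)\Gamma(z_{a'}).
\]
Then $|J_i|\le T_i$, and
\begin{align}\label{pois}
ET_i\le K_{\mathcal B}/n,\qquad E\Pi_i\le K_{\mathcal B}/n^2,\qquad ET_i^2\le K/n+K_{\mathcal B}/n^2 .
\end{align}
Let $J_i^*$ retain only the jump at an atom with the largest $\Gamma(z_a)$, with $J_i^*=0$ if there is no atom. Then
\begin{align}\label{one}
|J_i-J_i^*|^2\le T_i|J_i-J_i^*|\le T_i\big(T_i-\max_a\Gamma(z_a)\big)\le\Pi_i .
\end{align}
Applying \eqref{lip} around the larger of $\beta_i$ and $J_i$ shows that $|f(\beta_i+J_i)-f(\beta_i)-f(J_i)|\le K|\beta_i||J_i|$. Therefore
\begin{align}\label{split}
|f(x_i^n)-f(\beta_i)-f(J_i)|\le K|r_i|(|r_i|+|\beta_i|+T_i)+Ka_n\Theta_iT_i .
\end{align}

Under Assumption 4 we take $\mathcal B$ to be the whole space. Then $r_i$ consists of the increments of $\int b'_sds+\int(\sigma_s-\sigma_{t_{i-1}})dW_s$, and
\begin{align}\label{riem}
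\|r_i\|_2\le K/n,\qquad \frac1n\sum_ic_{t_{i-1}}-\int_0^1c_sds=O_P(1/n).
\end{align}
The second bound holds because $\int_{t_{i-1}}^{t_i}(c_s-c_{t_{i-1}})ds$ has conditional mean $O(n^{-2})$ and second moment $O(n^{-3})$.

We prove Theorem \ref{T2} first, since Theorem \ref{T1} uses it.

\begin{proof}[Proof of Theorem \ref{T2}]
(i) Take $\mathcal B=\{\Gamma>1/m\}$ and put $\gamma_m=\int_{\{\Gamma\le1/m\}}\Gamma^2d\lambda$. Since $\sigma$ is bounded and c\`adl\`ag, $\limsup_nE\sum_i|r_i|^2\le K\gamma_m$. By \eqref{pois}, \eqref{split} and the Cauchy--Schwarz inequality,
\begin{align}\label{lln}
\limsup_nE\sum_i|f(x_i^n)-f(\beta_i)-f(J_i)|\le K(\gamma_m+\sqrt{\gamma_m}).
\end{align}
By \eqref{mean} and \eqref{orth}, $\sum_if(\beta_i)\toP\int_0^1m_f(c_s)ds$. There are finitely many atoms in $(0,1)\times\mathcal B$. So, for large $n$, $\sum_if(J_i)$ equals the sum of $\Phi_f(\Delta X_s)$ over their times. Since $|\Phi_f(a)|\le K|a|^2$, letting $m\to\infty$ proves (i).

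\medskip
(ii) Put $y_i=\beta_i+r_i$, so that $x_i^n=y_i+J_i$.

\medskip
(Step 1) \emph{Removal of the jumps.} If $T_i\le|y_i|$, then $|f(x_i^n)-f(y_i)|\le K|y_i|T_i$ by \eqref{lip}. If $T_i>|y_i|$, then on $\Omega_\C$ flatness and \eqref{one} give $|f(x_i^n)|+|f(y_i)|\le K(|y_i|^2+\Pi_i)$. The function $\phi(t)=t(t\wedge T_i)$ is increasing and satisfies $\phi(t+t')\le4\phi(t)+4\phi(t')$. Hence, on $\Omega_\C$,
\[
|f(x_i^n)-f(y_i)|\le K\phi(n^{-1/2}\Theta_i)+K|r_i|^2+K\Pi_i .
\]
The last two terms have mean $O(n^{-2})$. We have $t\wedge T_i\le\sum_a t\wedge\Gamma(z_a)$, and $\Theta_i$ is independent of $\mu$. So, by dominated convergence,
\[
E\phi(n^{-1/2}\Theta_i)\le kn^{-3/2}E\Big[\Theta_i\int(n^{-1/2}\Theta_i\wedge\Gamma)\,d\lambda\Big]=o(n^{-3/2})
\]
uniformly in $i$. We conclude that
\begin{align}\label{nojump}
\sqrt n\sum_i|f(x_i^n)-f(y_i)|\toP0\quad\text{on }\Omega_\C .
\end{align}

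\medskip
(Step 2) \emph{Freezing the coefficients.} We show that $\sqrt n\sum_i(f(y_i)-f(\beta_i))\toP0$. Fix $\kappa>0$, and let $I_i$ be the indicator that the smallest eigenvalue of $c_{t_{i-1}}$ is at least $\kappa$. By Assumption 4(c), it suffices to treat the sum with the factors $I_i$ inserted. Put $z_i=\sqrt n\beta_i$ and $u_i=\sqrt n\,r_i$, so that $\|z_i\|_4\le K$ and $\|u_i\|_2\le Kn^{-1/2}$. The sum equals $n^{-1/2}\sum_iI_i(f(z_i+u_i)-f(z_i))$.

Set $\nabla f=0$ where $f$ is not differentiable. For $h\le1$ let
\[
\Xi_h(z)=\sup_{0<|u|\le h}|f(z+u)-f(z)-\nabla f(z)u|/|u| .
\]
Then $\Xi_h(z)\le K(1+|z|)$, and $\Xi_h\to0$ almost everywhere as $h\to0$ by Rademacher's theorem. On $\{I_i=1\}$, the density of $z_i$ given $\G_i$ is bounded by a constant $K_\kappa$. Hence $\sup_{i,n}\|I_i\Xi_h(z_i)\|_2\to0$ as $h\to0$. The linearization error $|f(z_i+u_i)-f(z_i)-\nabla f(z_i)u_i|$ is at most
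\[
|u_i|\,\Xi_h(z_i)+K|u_i|(|z_i|+|u_i|)1_{\{|u_i|>h\}} .
\]
By H\"older's and Chebyshev's inequalities, the second term has mean at most $K_hn^{-3/4}$. Letting $n\to\infty$ and then $h\to0$, we are left with $n^{-1}\sum_iI_i\nabla f(z_i)\,nr_i$.

Write $\sigma=\sigma_0+\int\tilde b\,ds+\int\tilde\sigma\,dW+M$, where $M$ is the compensated jump part. Then $nr_i=\alpha_i+\alpha_i'$, where the $l$th entry of $\alpha_i$ is
\[
b'_{t_{i-1}}+n\int_{t_{i+l-1}}^{t_{i+l}}\big(\tilde\sigma_{t_{i-1}}(W_s-W_{t_{i-1}})\big)dW_s .
\]
We claim that $n^{-1}\sum_i\|\alpha_i'\|_{4/3}\to0$. For the terms coming from $b'$, $\tilde b$ and $\tilde\sigma$, this holds even in $L^2$, because these processes are bounded and $b'$ and $\tilde\sigma$ are c\`adl\`ag. For $M$, split the jumps as in (i). Over an interval of length $\Delta$, the supremum of the increments of $M$ then has $L^{4/3}$ norm at most $K\sqrt{\tilde\gamma_m\Delta}+K_m\Delta^{3/4}$, where $\tilde\gamma_m\to0$. So this norm is $o(\sqrt\Delta)$, and the Burkholder--Davis--Gundy inequality gives the claim. Since $\|\nabla f(z_i)\|_4\le K$, the $\alpha_i'$ are negligible.

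Because $f$ is balanced, the function $x\mapsto E\nabla f(x+(\sqrt n\epsilon_n\Delta v_j)_j)$ is the weak gradient of an even function. It is therefore odd almost everywhere. Reflecting $W$ after time $t_{i-1}$ leaves $\alpha_i$ unchanged and changes the sign of the Brownian part of $z_i$. That part has a conditional density on $\{I_i=1\}$. Hence $E[I_i\nabla f(z_i)\alpha_i\mid\G_i]=0$. As $\|\alpha_i\|_4\le K$, \eqref{orth} gives $n^{-1}\sum_iI_i\nabla f(z_i)\alpha_i=O_P(n^{-1/2})$.

\medskip
(Step 3) \emph{Stable convergence.} Let
\[
F_i^n(S,\Lambda)=f\big((\sqrt nS\Delta_{i+l}^nW+\Lambda\Delta v_{i+l})_{0\le l<k}\big),\qquad
\bar F_i^n(S,\Lambda)=F_i^n(S,\Lambda)-m_f(SS^\top).
\]
By Steps 1 and 2 and \eqref{riem}, it remains to treat $n^{-1/2}\sum_i\bar F_i^n(\sigma_{t_{i-1}},\sqrt n\epsilon_n)$. Choose uniformly bounded adapted processes $\sigma^N$ that take finitely many values, are constant on each interval $[a/N,(a+1)/N)$, and satisfy $E\int_0^1|\sigma_s-\sigma_s^N|^2ds\to0$. By \eqref{lip},
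\begin{align}\label{simple}
\lim_N\limsup_n\frac1n\sum_iE\big|F_i^n(\sigma_{t_{i-1}},\sqrt n\epsilon_n)-F_i^n(\sigma^N_{t_{i-1}},\Lambda)\big|^2=0,
\end{align}
and the same holds for $\bar F_i^n$. Moreover, $\Sigma_f(SS^\top)$ is continuous in $S$. In view of \eqref{orth}, it suffices to prove the result with $(\sigma^N,\Lambda)$ for a fixed $N$.

For each $a<N$ and each possible value $S$ of $\sigma^N$, let $H_n(a,S)$ be the sum of $n^{-1/2}\bar F_i^n(S,\Lambda)$ over $t_{i-1}\in[a/N,(a+1)/N)$. We apply the central limit theorem for stationary $k$-dependent sequences. The finite family $H_n$ and any finite family of values $W_{\lfloor ns\rfloor/n}$ converge jointly to a Gaussian vector. The limits $H(a,\cdot)$ are independent for different $a$, and $\Var H(a,S)=\Sigma_f(SS^\top)/N$. Balance gives $E[f(Z_1,\dots,Z_k)\xi_j]=0$ for all $j$, so $H$ is independent of the Brownian coordinates.

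It follows that $E[\Psi\,\varphi(H_n)]\to E\Psi\,E\varphi(H)$ for bounded continuous $\varphi$, whenever $\Psi$ is a bounded continuous function of finitely many values of $W$. By $L^1$ approximation this extends to all bounded functionals of $W$. By conditioning on $W$ it extends to all bounded $\mathcal F^{(0)}$-measurable $\Psi$. Thus $H_n\toS H$, with $H$ independent of $\mathcal F^{(0)}$. Therefore $\sum_aH_n(a,\sigma^N_{a/N})$ converges stably to a conditionally centred Gaussian variable with variance $\int_0^1\Sigma_f(\sigma_s^N\sigma_s^{N\top})ds$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) By the law of large numbers, $Ef(Z_1,Z_2)=c$ on the open set. The variables $S_\pm=(Z_1\pm Z_2)/\sqrt2$ are independent centred Gaussians with variances $c+\zeta$ and $c+3\zeta$. They form a full-rank exponential family, so $(S_+^2,S_-^2)$ is complete. The statistic $\frac32S_+^2-\frac12S_-^2$ also has mean $c$. It therefore equals $E[f\mid S_+^2,S_-^2]$, which means that, almost everywhere,
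\[
\tfrac14\big[f(x,y)+f(y,x)+f(-x,-y)+f(-y,-x)\big]=\tfrac12(x^2+y^2)+2xy=:f_0(x,y).
\]
Now let $X=\sqrt c\,W+J$. The vector of returns has a density, and its law is invariant under reversal and under a change of sign. The local variations of the four functions on the left thus have the same law. If $V_n(f)\toP c$, it follows that $V_n(f_0)\toP c$. But $f_0$ is admissible with $\Phi_{f_0}(a)=a^2$, so $V_n(f_0)\toP c+\sum_{s\le1}(\Delta J_s)^2$ by Theorem \ref{T2}(i). This is a contradiction.

(ii) By Lemma \ref{L1}, $f_3$ is admissible with $m_f(c)=c$. We have $f_3(0,1,0)=0$ and $f_3(1,0,0)=f_3(0,0,1)=\frac12+\frac{1-\rho}{2\sqrt2}=0$. Consistency follows from Theorem \ref{T2}(i).

For any admissible $f$ that vanishes on the axes, \eqref{lip} and \eqref{one} give $|f(J_i)|\le K\Pi_i$. Under Assumption 4, \eqref{pois}, \eqref{split} and \eqref{riem} then yield
\begin{align}\label{rate}
E\sum_i|f(x_i^n)-f(\beta_i)|\le Ka_n .
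\end{align}
This bound does not use Assumption 2. Together with \eqref{mean}, \eqref{orth} and \eqref{riem}, it gives the rate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Suppose that $f$ is consistent, and take $X=\sqrt c\,W$ with Gaussian noise and $n\epsilon_n^2=1$. Then $Ef(Z_1,\dots,Z_k)=c^{p/2}$ for all $c>0$. The covariance matrix of $(Z_1,\dots,Z_k)$ is affine in $c$ and is positive definite at $c=0$. So the left side extends to a smooth function near $c=0$, and $p/2$ must be an integer.

Conversely, let $p=2r$ and use the notation above with $k=3$. Put $G_i=nf_3(x_i^n)$, $G_i^0=nf_3(\beta_i)$ and $d_i=E[|G_i-G_i^0|\mid\G_i]$. Both $G_i$ and $G_i^0$ are $\G_{i+4}$-measurable. The variables $E[|G_i|\mid\G_i]$, $E[(G_i^0)^2\mid\G_i]$ and $d_i$ are bounded by $K$. By \eqref{lln} and $|f_3(J_i)|\le K\Pi_i$, we have $n^{-1}\sum_iEd_i\to0$. Write
\[
\prod_aG_{i+4a}-\prod_aG^0_{i+4a}=\sum_a\Big(\prod_{b<a}G^0_{i+4b}\Big)(G_{i+4a}-G^0_{i+4a})\Big(\prod_{b>a}G_{i+4b}\Big).
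\]
Successive conditioning and the Cauchy--Schwarz inequality bound the $L^1$ norm of the $a$th term by $K(Ed_{i+4a})^{1/2}$. It therefore suffices to consider $n^{-1}\sum_i\prod_aG^0_{i+4a}$. By \eqref{mean} and \eqref{orth}, we can replace the last factor by its conditional mean. Since $c$ is c\`adl\`ag, we can then replace it by $c_{t_{i-1}}$. Repeating this for each factor gives the limit $\int_0^1c_s^rds$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Define $\theta\in[0,1)$ by $\zeta=c\theta/(1-\theta)^2$. Equivalently, $c/(c+\zeta)=\pi(\theta)$, where $\pi(t)=(1-t)^2/(1-t+t^2)$ is a decreasing bijection of $[0,1]$. Let
\[
w_l(t)=t^l+l(1-t)t^{l-1},\qquad w_0=w_1=1 .
\]
For $l\ge2$ we have $w_l'(t)=l(l-1)t^{l-2}(1-t)$, and $|\pi'(t)|\ge1-t$. Hence $0\le w_l\le1$, and $w_l\circ\pi^{-1}$ is Lipschitz.

\medskip
(Step 1) \emph{Construction.} Let $L\ge4$. The window consists of $L^3$ triples of returns, each followed by one unused return, and then of returns $x_0,\dots,x_L$. For each triple, let $R_1$ be its middle return and $R_2$ its sum. Let $P$ and $Q$ be the averages of $R_1R_2$ and of $R_1^2+R_2^2$ over the triples, and let $\hat\theta=\pi^{-1}(\min\{1,(4P/Q)_+\})$. Define
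\[
f^{(L)}=f_{5,1/L}(x_0,\dots,x_4)+2\sum_{l=2}^Lg_l,\qquad
g_l=w_l(\hat\theta)\,x_0x_l\,\chi_L\Big(\frac{x_0^2+x_l^2}{Q}\Big).
\]
On the support of $g_l$ we have $x_0^2+x_l^2\le2LQ$, and the weight and the cut-off have gradients $O(Q^{-1/2})$. So $g_l$ is locally Lipschitz, and it is homogeneous of degree two. It is flat, since $|g_l|\le K_L\min\{x_0^2+x_l^2,Q\}$ and $Q$ does not involve $x_0$ or $x_l$. It is balanced, since it depends on differences with distinct endpoints. In the tangent model, $x_l$ is symmetric and independent of all returns up to index $l-2$. As $g_l$ is odd in $x_l$, it has mean $0$. Thus $f^{(L)}$ has the three required properties.

\medskip
(Step 2) \emph{Comparison with a quadratic form.} Let
\[
q_L=x_2(x_1+x_2+x_3)+2\sum_{l=2}^Lw_l(\theta)x_0x_l .
\]
The map $f\mapsto\Sigma_f^{1/2}$ is a seminorm, and we show that it tends to $0$ at $f^{(L)}-q_L$. Since $c>0$, the returns have a density. So $f_{5,1/L}-x_2(x_1+x_2+x_3)\to0$ in $L^2$ by dominated convergence. This difference involves five returns, so its long-run variance tends to $0$.

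Next let $D_l=g_l-w_l(\theta)x_0x_l$. By oddness in $x_l$, the shifts of $D_l$ are uncorrelated at lags two and higher. Hence $\Sigma_{D_l}^{1/2}\le\sqrt3\|D_l\|_2$. Since $(P,Q)$, $x_0$ and $x_l$ are independent,
\[
\|D_l\|_2\le K\|w_l(\hat\theta)-w_l(\theta)\|_2+w_l(\theta)\,\big\|x_0x_21_{\{x_0^2+x_2^2>LQ\}}\big\|_2 .
\]
The averages $P$ and $Q$ have means $c$ and $4(c+\zeta)$ and variances $O(L^{-3})$. Thus the last norm tends to $0$, while $\sum_lw_l(\theta)<\infty$. Also $\hat\theta\toP\theta$, and $\mathrm P(\hat\theta>\theta')\le KL^{-3}$ for any fixed $\theta'\in(\theta,1)$. Consequently,
\[
\sum_{l=2}^L\|w_l(\hat\theta)-w_l(\theta)\|_2\le\|\hat\theta-\theta\|_2\sum_{l\ge2}l^2(\theta')^{l-2}+KL^{-1/2}\to0 .
\]

\medskip
(Step 3) \emph{The variance of the quadratic form.} Up to end effects, the sum of the shifts of $q_L$ is $\sum_{|a-b|\le L}w_{|a-b|}(\theta)Z_aZ_b$. The coefficient of $v_i^2$ in this form is $2\zeta(w_0-w_1)=0$. The fourth cumulant of the noise therefore does not enter, and the Gaussian formula for the variance applies. It gives
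\[
\Sigma_{q_L}(c)\to\frac1\pi\int_{-\pi}^{\pi}\widehat w(t)^2S(t)^2dt,\qquad
\widehat w(t)=\sum_{l\in\mathbb Z}w_{|l|}(\theta)e^{ilt},\quad S(t)=c+2\zeta(1-\cos t).
\]
Let $N_\theta(t)=1-2\theta\cos t+\theta^2$, and let $p_\theta=(1-\theta^2)/N_\theta$ be the Poisson kernel. Then $S=cN_\theta/(1-\theta)^2$ and $\widehat w=p_\theta+(1-\theta)\partial_\theta p_\theta$. Hence $\widehat wS^2=a+b\cos t$ for some constants $a,b$. The limit equals
\[
2(aw_0+bw_1)=2(a+b)=2\widehat w(0)S(0)^2=2c^2\,\frac{3+\theta}{1-\theta}.
\]
This is $\Sigma^*(c)$, because $c+4\zeta=c(1+\theta)^2/(1-\theta)^2$. Steps 2 and 3 apply unchanged along any sequence $c_L\to c>0$, which gives local uniformity.
\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Proposition \ref{P2}]
The function $g$ is continuous and homogeneous of degree two. Its first factor is at most $|R_2|^2$, and the ratio in the second factor has gradient at most $K|x|/|R_2|^2$. So $g$ is locally Lipschitz. It is odd in $R_3-3R_1$, so it is admissible with $m_g=0$ by Lemma \ref{L2}(i). It is balanced because it depends only on $R_1,R_2,R_3$.

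If $a^{(m)}=0$, then $|R_2^{(m)}(x)|\le\sqrt3|x-e_j(a)|$. Hence $g$ is flat on $\C$. Finally, the values $g(e_j(a))$ for $j=1,\dots,5$ are $0,1,-1,1,0$ times $\min\{|a^{(1)}|,|a^{(2)}|\}^2$. Both claims now follow from Theorem \ref{T2}.
\end{proof}

\subsection{Proofs for Section 5}

\begin{proof}[Proof of Proposition \ref{P3}]
(i) By \eqref{lip} and \eqref{riem},
\[
n\sum_i|f(y_i)-f(\beta_i)|^2\le K\Big(n\sum_i|r_i|^2\Big)\max_i(|\beta_i|^2+|r_i|^2)\toP0 .
\]
With \eqref{nojump}, this gives $n\sum_i|f_i^n-f(\beta_i)|^2\toP0$ on $\Omega_\C$. By the Cauchy--Schwarz inequality and \eqref{simple}, we may replace $nf_i^n$ in $\widehat\Sigma_n(f)$ by $F_i^n(\sigma^N_{t_{i-1}},\Lambda)$ and let $N\to\infty$ afterwards. For each interval $[a/N,(a+1)/N)$ and each value $S$ of $\sigma^N$, the law of large numbers for finitely dependent stationary sequences applies. The limit is $1/N$ times
\[
EF_0^2+2\sum_{l=1}^kEF_0F_l-(2k+1)(EF_0)^2=\Sigma_f(SS^\top).
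\]

(ii) In the tangent model, $F_i$ is a continuous function of $k+1$ consecutive pairs $\omega_j=(\xi_j,v_j)$. Let $H$ be the sum of the $k+1$ terms $F_i$ that involve $\omega_0$. Conditionally on the $\omega_j$ with $j\notin(k+1)\mathbb Z$, the sum $\sum_iF_i$ splits into independent shifts of $H$, up to end effects. Hence
\[
\Sigma_f\ge(k+1)^{-1}E\Var(H\mid\omega_j,\ j\ne0).
\]
Suppose that $\Sigma_f=0$. By continuity, $H$ does not depend on $\omega_0$ as long as all $\omega_j$ lie in the support of their law. Start from the configuration $\omega_j\equiv(0,v^*)$, with $v^*$ in the support of the noise. There all $Z_j$ vanish. Changing finitely many $\omega_j$ within the support, one at a time, leaves $\sum_{i\in\mathbb Z}F_i$ equal to $0$.

If $c$ is invertible, we can reach in this way a sequence $(Z_j)$ whose only nonzero term is $a=(1,1)^\top$. For $g$ the sum is then $\Phi_g(a)=1$, a contradiction. If $d=1$ and $c+\zeta>0$, we can reach $(\dots,0,a,0,-a,0,\dots)$ with some $a\ne0$, by changing either two of the $\xi_j$ or two adjacent $v_j$. Two windows then have $(R_1,R_2,R_3)=\pm(a,a,0)$, where $f_{5,\eta}=a^2$. Every other window lies on an axis or has $R_1=R_2=R_3=0$. The sum is $2a^2$, again a contradiction.
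\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Write $f=f_{5,\eta}$. By passing to subsequences, we may assume that $n\epsilon_n^2$ converges in $[0,\infty]$. If the limit is finite, we apply Theorem \ref{T2}(ii), Lemma \ref{L2} and Proposition \ref{P3}.

Suppose that $n\epsilon_n^2\to\infty$. Let $F_i=f(\Delta v_i,\dots,\Delta v_{i+4})$, which corresponds to the tangent model with $c=0$ and $\zeta=1$. This sequence is centred, and its long-run variance $\Sigma_0$ is positive by Proposition \ref{P3}(ii). Write $f_i^n=\epsilon_n^2F_i+\psi_i+\psi_i'$, where $\psi_i=f_i^n-f(\beta_i)$. By \eqref{rate}, $\sum_i|\psi_i|=O_P(\epsilon_n)$. By \eqref{lip} and \eqref{mean}, $\|\psi_i'\|_2\le K\epsilon_nn^{-1/2}$ and $E[\psi_i'\mid\G_i]=c_{t_{i-1}}/n$. Therefore \eqref{orth} and \eqref{riem} give
\[
V_n(f)-\IV=\epsilon_n^2\sum_iF_i+O_P(\epsilon_n),\qquad\sum_i(\psi_i+\psi_i')^2=O_P(\epsilon_n^2).
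\]
Since $\epsilon_n=o(\sqrt n\epsilon_n^2)$, the variable $(V_n(f)-\IV)/(\sqrt n\epsilon_n^2)$ converges in law to $\mathrm N(0,\Sigma_0)$, and $\widehat\Sigma_n(f)/(n^2\epsilon_n^4)\toP\Sigma_0$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
The statistic $\mathrm{RV}$ converges in probability to $\mathrm{tr}[X,X]_1+2(\zeta_1+\zeta_2)$, which is positive and finite. On the complement of $\Omega^{(j)}$ the cap is therefore inactive with probability tending to one, and the level follows from Propositions \ref{P2} and \ref{P3}. On $\Omega^{(j)}$, the statistic $V_n(g)$ has a positive limit, while the right side of the rejection rule is $O_P(n^{1/4})$.
\end{proof}

\end{document}
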